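# Secure Estimation of a Vector State from Local Estimators: Sharp Thresholds and Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a state in $\mathbb R^d$ from $m$ measurements, any $l$ of which may be rewritten by an attacker who knows the state and the measurements. For $d=1$, Mo and Sinopoli showed that the optimal worst-case expected cost $R$ equals $D_{2l}$. Here $D_k$ is the optimal expected cost of the worst of $\binom mk$ local estimators, each of which ignores $k$ sensors. We compare $R$ with $D_k$ in every dimension. For a nonnegative quasiconvex cost with compact proper sublevel sets and Helly number $h\le d+1$, we prove $D_{\lfloor hl/(h-1)\rfloor}\le R\le D_{hl}$, with indices capped at $m$. For other $k\ge l$ we bound the ratios by geometric constants of the cost. If the cost is convex, neither index can be improved, and the constants are best possible when $m\ge hl$. For convex costs and $2l\le m$, the scalar identity holds for all distributions exactly when the cost is a maximum of functions of single coordinates in some basis. For the squared error and $2l\le m$, $R$ and $D_{2l}$ are within a factor $2d/(d+1)$ of each other, which is sharp in both directions when $m\ge(d+1)l$. For this cost, the measurements are useless for every distribution exactly when $l\ge dm/(d+1)$.

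## I. Introduction

Power grids and other large infrastructures are operated on the basis of state estimates computed from networked sensors. An attacker who controls a few sensors can bias these estimates while evading standard bad data detectors [2]. It is therefore important to know the best accuracy that can be guaranteed under attack, and which estimators approach it.

Mo and Sinopoli [1] answered this question for a scalar random state and a quasiconvex cost. When $l\ge m/2$, a constant estimator is optimal. When $l<m/2$, their main theorem [1, Theorem 3] builds the optimal estimator from local estimators that each ignore $2l$ sensors, and its proof gives $R=D_{2l}$. Thus $l$ corrupted sensors cost exactly as much as $2l$ discarded ones. Their argument uses the order of the real line, and they leave vector states as future work.

We extend both results to vector states, for nonnegative quasiconvex costs with compact proper sublevel sets. The extension is governed by the Helly number $h$ of the cost, which is $2$ on the line and $d+1$ for the squared error. The threshold $m/2$ becomes $(h-1)m/h$, and the identity $R=D_{2l}$ becomes

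$$D_{\lfloor hl/(h-1)\rfloor}\le R\le D_{hl},$$

with indices capped at $m$. Our main result, Theorem 2, compares $R$ with $D_k$ for every $k\ge l$ and provides a rule for fusing the local estimates. For convex costs its constants are best possible when $m\ge hl$.

For the squared error and $2l\le m$, we obtain

$$\frac{d+1}{2d}\,D_{2l}\;\le\; R\;\le\;\frac{2d}{d+1}\,D_{2l}. \tag{1}$$

The left constant is sharp for all such $m$. For $2l<m$, we characterize when the right constant is sharp. We also use scalar local estimators to design an estimator whose cost is at most $2d/(d+1)$ times the optimum, up to an arbitrarily small error.

We do not obtain an exactly optimal estimator for general $h>2$. Instead we prove that, for convex costs with $h>2$ and $2l\le m$, no $k$ gives $R=D_k$ for all distributions.

*Related Work*

Vector states have been treated under other criteria. These include exact recovery without noise [3], worst-case error under bounded noise [4], [5], boundedness of the bias of convex estimators [6], and the decay rate of the error probability [7]. Redundancy against the loss of $2l$ sensors is a recurring condition in this literature, but these works do not consider the optimal expected cost for a general joint distribution. For adversarial classification with finitely many labels and convex losses, García Trillos and García Trillos [8] give exact dual formulations of the optimal risk. They do not relate it to local estimators.

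Our proofs use several known ideas. Intersections of convex hulls of subsets are the safe areas of Byzantine vector agreement [9], and versions based on inflated balls appear in [10], [11]. The splicing argument in Lemma 2 is the one behind the generalized Singleton bound for list decoding [12]. For powers of a norm, our constant $\Gamma_2$ is a power of Grünbaum's expansion constant [13]. Its Euclidean analogues for $j$-wise intersections are due to Henk [14] for equal radii (see also [15]). Milentijević and Schmid [11] proved the dimension-free bound for unequal radii. Our contribution is the comparison of the two estimation problems and the proof that its thresholds and constants are optimal.

Section II states the problem. Section III determines when the measurements are useless, and Section IV proves the main theorem. Section V treats two special cases: the costs for which the scalar identity survives, and the squared error. Section VI works out the case $m=2l+1$, and Section VII concludes.

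## II. Problem Formulation

The state $x\in\mathbb R^d$ and the measurement vector $y\in\mathbb R^m$ have an arbitrary joint distribution $\mu$. Let $\mathcal S\triangleq\{1,\dots,m\}$ and $1\le l\le m$. We write $z\sim y$ if $z$ and $y$ differ in at most $l$ coordinates. The attacker knows $x$, $y$ and the estimator, and may replace $y$ by any $z\sim y$. An *$l$-set* is a subset of $\mathcal S$ with $l$ elements, and $\mathbf 1_{\mathcal I}$ is the indicator vector of $\mathcal I$. The Euclidean norm is $\|\cdot\|$.

The following assumption is in force throughout.

**Assumption 1:** The cost $c:\mathbb R^d\to[0,\infty)$ is not constant, and each sublevel set $\{c\le r\}$ other than $\mathbb R^d$ is compact and convex.

This covers positive powers of norms and the cost $\mathbb 1\{\|e\|>\delta\}$. For an estimator $f:\mathbb R^m\to\mathbb R^d$, define

$$\mathcal C(f)\triangleq\mathbb E\Big[\sup_{z\sim y}c(x-f(z))\Big],\qquad R\triangleq\inf_f\mathcal C(f).$$

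Estimators are arbitrary maps. Following [1], we read $\mathbb E$ as the upper integral when the integrand is not measurable.

**Definition 1:** For $\mathcal K\subseteq\mathcal S$, a *local estimator* $\varphi_{\mathcal K}:\mathbb R^m\to\mathbb R^d$ is a map that does not depend on the coordinates in $\mathcal K$. For a family $\varphi=\{\varphi_{\mathcal K}\}_{|\mathcal K|=k}$, define

$$\mathcal C_k(\varphi)\triangleq\mathbb E\Big[\max_{|\mathcal K|=k}c(x-\varphi_{\mathcal K}(y))\Big],\qquad D_k\triangleq\inf_\varphi\mathcal C_k(\varphi).$$

In particular, $D_m=\min_\delta\mathbb E[c(x-\delta)]$ is the cost of using the prior alone. The minimum exists because, by Fatou's lemma, the objective is lower semicontinuous and tends to $\sup c$ at infinity. Clearly $R\le D_m$.

**Remark 1:** The compactness in Assumption 1 is not imposed in [1], but some such condition is needed even on the line. Take $c(e)=\max(e,0)$, $\mathbb E\max(x,0)=\infty$, $y=(x,x,0)$ and $l=1$. The estimator $\max(z_1,z_2)$ has cost $0$, whereas $D_2=\infty$.

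**Definition 2:** A *cell* is a set $L(x,r)\triangleq\{u\in\mathbb R^d:c(x-u)\le r\}$ with $r\in[0,\infty]$. A family is *$j$-wise intersecting* if every subfamily of at most $j$ members has a common point. The *Helly number* $h$ is the least $j$ such that every finite $j$-wise intersecting family of cells has a common point.

Helly's theorem gives $h\le d+1$. Distant translates of a nonempty compact cell are disjoint, so $h\ge2$.

**Definition 3:** Let $\Gamma_j\in[1,\infty]$ be the infimum of all $\Gamma\ge1$ such that $\bigcap_tL(x_t,\Gamma r_t)\neq\emptyset$ for every finite $j$-wise intersecting family $\{L(x_t,r_t)\}$. Set $\Gamma_\infty\triangleq1$.

These constants depend only on $c$. If $c$ is convex, all cells with finite $r$ are compact, and distant translates show that $\Gamma_1=\infty$. If $c$ is the $p$-th power of a norm, then $\Gamma_2\le2^p$, as one sees by taking the center of the smallest ball in the family.

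**Definition 4:** A *$(j,\Gamma)$-witness* of size $n$ consists of $j$-wise intersecting cells $L(x_1,r_1),\dots,L(x_n,r_n)$ with finite $r_t$, and a probability vector $w$, such that

$$\min_u\sum_tw_t\,c(x_t-u)>\Gamma\sum_tw_tr_t. \tag{2}$$

We record two facts for later use.

**Lemma 1:**

1. If $\Gamma_j<\infty$, then $\bigcap_tL(x_t,\Gamma_jr_t)\ne\emptyset$ for every $j$-wise intersecting family, finite or not. In particular, $\Gamma_j=1$ if and only if $j\ge h$.
2. If $c$ is convex and $1\le\Gamma<\Gamma_j$, there is a $(j,\Gamma)$-witness of size at most $h$.

*Proof:* Each cell is compact or equal to $\mathbb R^d$. Hence a family of cells has a common point as soon as all its finite subfamilies do. Applying this to the cells $L(x_t,\Gamma r_t)$, over all $t$ and all $\Gamma>\Gamma_j$, proves the first part.

For the second part, choose a finite $j$-wise intersecting family with $\bigcap_tL(x_t,\Gamma r_t)=\emptyset$. By the definition of $h$, we may keep at most $h$ members, all with finite $r_t$. The function $\max_t[c(x_t-u)-\Gamma r_t]$ is positive, continuous and coercive in $u$, so its minimum is positive. The expression $\sum_tw_t[c(x_t-u)-\Gamma r_t]$ is convex in $u$ and linear in $w$, which ranges over a compact simplex. The minimax theorem [16] now gives (2). ■

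## III. Optimal Estimator Design for $l\ge(h-1)m/h$

We first determine how many sensors the attacker needs in order to make the measurements worthless.

**Theorem 1:** If $l\ge(h-1)m/h$, then $R=D_m$ for every $\mu$, so a constant estimator is optimal. If $c$ is convex and $l<(h-1)m/h$, then $R<D_m$ for some finitely supported $\mu$.

The proof rests on two lemmas. We state them for general $k\le m$, since Section IV uses them again. Define

$$j_-(k)\triangleq\begin{cases}\lfloor k/(k-l)\rfloor,&k>l,\\ \infty,&k\le l.\end{cases}$$

Note that $j_-(k)\ge h$ if and only if $k\le hl/(h-1)$.

**Lemma 2:** Suppose that $\Gamma\triangleq\Gamma_{j_-(k)}$ is finite. For every estimator $f$, there are local estimators $\{\varphi_{\mathcal K}\}_{|\mathcal K|=k}$ such that, for all $x$, $y$ and $\mathcal K$,

$$c(x-\varphi_{\mathcal K}(y))\le\Gamma\sup_{z\sim y}c(x-f(z)). \tag{3}$$

*Proof:* Put $r(x,y)\triangleq\sup_{z\sim y}c(x-f(z))$. Fix $\mathcal K$ and the coordinates outside $\mathcal K$. Consider the cells $L(x,r(x,y))$, where $x$ is arbitrary and $y$ ranges over all vectors with these fixed coordinates. We claim that this family is $j_-(k)$-wise intersecting.

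Take members indexed by $(x_1,y^1),\dots,(x_n,y^n)$ with $n\le j_-(k)$. If $k\le l$, let $z=y^1$. Otherwise $n(k-l)\le k$, so $\mathcal K$ contains disjoint blocks $\mathcal B_1,\dots,\mathcal B_n$ of size $k-l$. Let $z$ agree with $y^t$ on $\mathcal B_t$ for each $t$, and with $y^1$ elsewhere. In both cases $z\sim y^t$ for every $t$, so $f(z)$ lies in all $n$ cells. This proves the claim.

By Lemma 1, the cells $L(x,\Gamma r(x,y))$ have a common point. Take it as the value of $\varphi_{\mathcal K}$ at the fixed coordinates. ■

**Lemma 3:** Let $c$ be convex, $k>l$ and $1\le\Gamma<\Gamma_{j_-(k)}$. Then $D_k>\Gamma R$ for some finitely supported $\mu$.

*Proof:* Take a $(j_-(k),\Gamma)$-witness and a set $\mathcal K_0$ of $k$ sensors. Let $(x,y)=(x_t,y^t)$ with probability $w_t$, where $y^t\triangleq t\,\mathbf 1_{\mathcal K_0}$. The estimator $\varphi_{\mathcal K_0}$ takes the same value at every $y^t$. Hence $D_k$ is at least the left side of (2).

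If $z\sim y^t$, at least $k-l$ coordinates of $z$ in $\mathcal K_0$ equal $t$. For a given $z$, this can happen for at most $j_-(k)$ indices $t$. Let $f(z)$ be a common point of the corresponding cells, or $0$ if there are no such indices. Then $R\le\mathcal C(f)\le\sum_tw_tr_t$, and (2) completes the proof. ■

*Proof of Theorem 1:* The condition $l\ge(h-1)m/h$ is equivalent to $j_-(m)\ge h$, and hence to $\Gamma_{j_-(m)}=1$. When it holds, Lemma 2 with $k=m$ gives $D_m\le R$. When it fails, apply Lemma 3 with $k=m$ and $\Gamma=1$. ■

## IV. Estimator Design from Local Estimators

We now turn local estimators into a secure estimator. For $l\le k\le m$, define

$$j_+(k)\triangleq\begin{cases}\lfloor k/l\rfloor,&k<m,\\ \infty,&k=m.\end{cases}$$

**Definition 5:** Given $\{\varphi_{\mathcal K}\}_{|\mathcal K|=k}$ and $\Gamma\ge1$, the *fusion set* $F_\Gamma(z)$ consists of all $u\in\mathbb R^d$ such that

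$$c(x-u)\le\Gamma\max_{\mathcal K\supseteq\mathcal I}c(x-\varphi_{\mathcal K}(z))\quad\text{for all }x\in\mathbb R^d\text{ and all $l$-sets }\mathcal I. \tag{4}$$

This set depends on the local estimates and the cost, but not on $\mu$. Our main theorem is the following.

**Theorem 2:** Let $l\le k\le m$, and write $j_\pm=j_\pm(k)$.

1. For every $\mu$,
$$D_k\le\Gamma_{j_-}R,\qquad R\le\Gamma_{j_+}D_k, \tag{5}$$
where each inequality is asserted when its constant is finite. More precisely, let $\Gamma=\Gamma_{j_+}<\infty$. For every family $\varphi$, the set $F_\Gamma(z)$ is nonempty for all $z$, and every estimator with $f(z)\in F_\Gamma(z)$ satisfies $\mathcal C(f)\le\Gamma\,\mathcal C_k(\varphi)$.

2. Let $c$ be convex. No constant smaller than $\Gamma_{j_-}$ makes the first inequality valid for all $\mu$. The same is true of $\Gamma_{j_+}$ in the second inequality, provided that
$$\text{there are $l$-sets }\mathcal I_1,\dots,\mathcal I_h,\text{ any }j_++1\text{ of which cover more than }k\text{ sensors.} \tag{6}$$
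Condition (6) holds whenever $m\ge hl$.

Lemmas 2 and 3 already settle the first inequality. For the second we need a definition and two more lemmas.

**Definition 6:** Consider finite families of cells $L(x_t,r_t)$ labeled by $l$-sets $\mathcal I_t$. Call such a family *$k$-consistent* if the cells indexed by a set $T$ have a common point whenever $|\bigcup_{t\in T}\mathcal I_t|\le k$. A finite $\Gamma\ge1$ is *$k$-admissible* if $\bigcap_tL(x_t,\Gamma r_t)\ne\emptyset$ for every $k$-consistent family.

**Lemma 4:** If $k\ge l$ and $\Gamma$ is $k$-admissible, then $F_\Gamma(z)\neq\emptyset$ for all $z$. Every selection $f(z)\in F_\Gamma(z)$ satisfies $\mathcal C(f)\le\Gamma\,\mathcal C_k(\varphi)$.

*Proof:* Fix $z$ and put $r_{\mathcal I}(x)\triangleq\max_{\mathcal K\supseteq\mathcal I}c(x-\varphi_{\mathcal K}(z))$. Give the cell $L(x,r_{\mathcal I}(x))$ the label $\mathcal I$. If the labels of some of these cells cover at most $k$ sensors, they lie in one set $\mathcal K$ of size $k$. All of those cells then contain $\varphi_{\mathcal K}(z)$. Hence every finite subfamily is $k$-consistent, and compactness gives

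$$F_\Gamma(z)=\bigcap_{x,\mathcal I}L(x,\Gamma r_{\mathcal I}(x))\ne\emptyset .$$

Now let $z\sim y$, and let $\mathcal I$ be an $l$-set containing the altered coordinates. For $\mathcal K\supseteq\mathcal I$ we have $\varphi_{\mathcal K}(z)=\varphi_{\mathcal K}(y)$. Thus (4) yields

$$c(x-f(z))\le\Gamma\max_{|\mathcal K|=k}c(x-\varphi_{\mathcal K}(y)).$$

Take the supremum over $z\sim y$ and then the expectation. ■

**Lemma 5:** Let $j\ge1$ and $0\le k\le m$. Suppose that there are a $(j,\Gamma)$-witness of size $n$ and $l$-sets $\mathcal I_1,\dots,\mathcal I_n$, any $j+1$ of which cover more than $k$ sensors. Then $R>\Gamma D_k$ for some finitely supported $\mu$.

*Proof:* Let $(x,y)=(x_t,y^t)$ with probability $w_t$, where $y^t\triangleq t\,\mathbf 1_{\mathcal I_t}$. The attacker can turn every $y^t$ into $0$, so $R$ is at least the left side of (2).

Fix $\mathcal K$ with $|\mathcal K|=k$. If $s\ne t$ and $y^s,y^t$ agree outside $\mathcal K$, then $\mathcal I_s\cup\mathcal I_t\subseteq\mathcal K$. Hence at most $j$ of the vectors $y^t$ agree with a given $y$ outside $\mathcal K$. Let $\varphi_{\mathcal K}(y)$ be a common point of their cells, or $0$ if there are no such vectors. This defines local estimators with $\mathcal C_k(\varphi)\le\sum_tw_tr_t$, and (2) completes the proof. ■

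*Proof of Theorem 2:* Taking the maximum over $\mathcal K$ and the expectation in (3) gives the first inequality in (5). Any $j_+$ labels cover at most $k$ sensors, so a $k$-consistent family is $j_+$-wise intersecting. By Lemma 1, $\Gamma_{j_+}$ is $k$-admissible when it is finite. Lemma 4 gives the rest of part 1.

For part 2, constants below $1$ are excluded by taking $y=0$ and a prior with $0<D_m<\infty$, for which $R=D_k=D_m$. Constants in $[1,\Gamma_{j_-})$ are excluded by Lemma 3. Under (6), constants in $[1,\Gamma_{j_+})$ are excluded by Lemmas 1 and 5. If $m\ge hl$, disjoint $l$-sets satisfy (6). ■

The comparisons that lose no constant can be described for every $m$.

**Corollary 1:** Let $0\le k\le m$. If $k\le hl/(h-1)$, then $D_k\le R$ for every $\mu$. If $k\ge\min(hl,m)$, then $R\le D_k$ for every $\mu$. For convex $c$, each condition is also necessary for its conclusion.

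*Proof:* Sufficiency follows from Lemma 2, Theorem 2 and the fact that $\Gamma_j=1$ for $j\ge h$. If $k>hl/(h-1)$, apply Lemma 3 with $\Gamma=1$. If $k<\min(hl,m)$, choose $h$ $l$-sets whose union has more than $k$ elements. Since $\Gamma_{h-1}>1$, Lemmas 1 and 5 apply with $j=h-1$ and $\Gamma=1$. ■

**Remark 2:** For $d=1$ we have $h=2$, so $R=D_{2l}$ when $2l\le m$. The set $F_1(z)$ then contains $\min_{\mathcal I}\max_{\mathcal K\supseteq\mathcal I}\varphi_{\mathcal K}(z)$, which is the estimator of [1, Theorem 3]. More generally, for $k=(d+1)l\le m$, Helly's theorem shows that

$$\bigcap_{|\mathcal I|=l}\operatorname{conv}\{\varphi_{\mathcal K}(z):\mathcal K\supseteq\mathcal I\}$$

is nonempty. This set lies in $F_1(z)$ for every cost satisfying Assumption 1.

## V. Special Cases

### A. Costs for which the scalar identity holds

**Theorem 3:** Let $c$ be convex and $2l\le m$. The following statements are equivalent.

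1. $R=D_{2l}$ for every $\mu$.
2. There is a $k$ such that $R=D_k$ for every $\mu$.
3. $h=2$.
4. In some basis of $\mathbb R^d$, $c(e)=\max_ic_i(e_i)$ with convex functions $c_i:\mathbb R\to\mathbb R$.

When they hold and $\varphi^*$ attains $D_{2l}$, an optimal estimator is given in that basis by

$$f_i^*(z)=\min_{|\mathcal I|=l}\ \max_{\mathcal K\supseteq\mathcal I}\ [\varphi^*_{\mathcal K}(z)]_i,\qquad i=1,\dots,d.$$

*Proof:* Statement 1 implies 2. By Corollary 1, statement 2 implies $2l\le\min(hl,m)\le hl/(h-1)$, and hence 3. The same corollary shows that 3 implies 1. Under 4 the cells are boxes with parallel axes, which gives 3.

It remains to derive 4 from 3. We use the theorem of Sz.-Nagy [17]: if every finite family of pairwise intersecting translates of a convex body has a common point, then the body is a parallelotope. Apply it to a cell with nonempty interior, and choose a basis in which this cell is a unit cube. Let $L$ be any nonempty compact cell. We show in two steps that $L$ is a box.

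*Step 1.* Let $a,b\in L$ with $\|a-b\|_\infty\le1$, and let $p$ lie in the box spanned by $a$ and $b$. There are two unit cubes, in opposite orthants with vertex $p$, that contain $a$ and $b$ respectively. They meet only at $p$. These cubes and $L$ are pairwise intersecting cells, so $p\in L$.

*Step 2.* Let $a,b\in L$ be arbitrary, and fix a positive integer $N\ge\|a-b\|_\infty$. For $s\in\{0,\dots,N\}^d$, define $p(s)$ by $p_i(s)=a_i+s_i(b_i-a_i)/N$. We prove $p(s)\in L$ by induction on the spread $\max_is_i-\min_is_i$. Spread zero follows from convexity. Otherwise, obtain $s'$ by lowering the largest entries of $s$ by one, and $s''$ by raising the smallest entries by one. Both have smaller spread, $\|p(s')-p(s'')\|_\infty\le1$, and $p(s)$ lies in the box spanned by these two points. Step 1 gives $p(s)\in L$.

Thus $L$ is closed under exchanging coordinates between two of its points, so it is the product of its projections. All sublevel sets of $c$ are therefore boxes in this basis. Statement 4 follows with $c_i(\tau)\triangleq\min\{c(e):e_i=\tau\}$.

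Finally, any two $l$-sets lie in a common $\mathcal K$. Hence, for each $\mathcal I$, the point $f^*(z)$ lies in the smallest box containing $\{\varphi^*_{\mathcal K}(z):\mathcal K\supseteq\mathcal I\}$. Therefore $f^*(z)\in F_1(z)$, and $\mathcal C(f^*)\le D_{2l}=R$. ■

### B. The squared error

From now on $c(e)=\|e\|^2$, so $L(x,r)$ is the ball with center $x$ and radius $\sqrt r$. Define

$$a_s\triangleq\frac{s-1}{s},\qquad \gamma_j\triangleq\frac{a_{d+1}}{a_j}=\frac{jd}{(j-1)(d+1)}\quad(2\le j\le d+1).$$

**Theorem 4:** For the squared error, $h=d+1$ and $\Gamma_j=\gamma_j$ for $2\le j\le d+1$. In particular, (1) holds when $2l\le m$.

Moreover, let $2l\le k<\min(m,(d+1)l)$ and $j=\lfloor k/l\rfloor$. Then $\gamma_j$ is the least constant $\Gamma$ such that $R\le\Gamma D_k$ for all $\mu$ if and only if (6) holds.

We need two geometric lemmas. The first follows the reduction to active directions used in [11]. The inequality in the second is a form of Henk's inequality [14], [15]. We include a proof because we also need the case of equality.

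**Lemma 6:** Consider finitely many pairwise intersecting balls $L(x_t,r_t)$ with no common point. Let $\Lambda>1$ be the least number such that the balls $L(x_t,\Lambda r_t)$ meet, and put $\kappa\triangleq\sqrt{1-1/\Lambda}$. One can list $d+1$ of the balls, with repetitions allowed, and unit vectors $u_1,\dots,u_{d+1}$ with $0\in\operatorname{conv}\{u_t\}$, such that

$$\operatorname{dist}\big(0,\operatorname{conv}\{u_t:t\in T\}\big)\ge\kappa \tag{7}$$

whenever the listed balls indexed by $T$ have a common point.

*Proof:* We may discard balls with $r_t=\infty$. All $r_t$ are positive, since a ball of radius zero would be a common point. Translate so that $u=0$ minimizes $\max_t\|x_t-u\|^2/r_t$. The minimum value is $\Lambda$.

By optimality, $0$ is in the convex hull of the vectors $u_t\triangleq x_t/\|x_t\|$ for which $\|x_t\|^2=\Lambda r_t$. By Carathéodory's theorem, $d+1$ of them suffice. If $v$ lies in the balls indexed by $T$, then $v\neq0$, and for $t\in T$,

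$$2\langle v,x_t\rangle\ge\|v\|^2+\kappa^2\|x_t\|^2\ge2\kappa\|v\|\,\|x_t\|.$$

Thus $\langle v/\|v\|,u_t\rangle\ge\kappa$ for all $t\in T$, which gives (7). ■

**Lemma 7:** Let $u_1,\dots,u_{d+1}$ be unit vectors with $0\in\operatorname{conv}\{u_t\}$. Let $\delta_s$ be the least distance from $0$ to the convex hull of $s$ of them. For $2\le j\le d$,

$$\delta_j^2\le1-\frac1{\gamma_j}=\frac{d+1-j}{jd}. \tag{8}$$

Equality implies that $\langle u_s,u_t\rangle=-1/d$ for all $s\ne t$.

*Proof:* Let $s\ge3$, and let $v=\sum_{t\in T}p_tu_t$ be a convex combination with $|T|=s$ and $\|v\|=\delta_s$. Let $p\le1/s$ be its smallest weight, attached to the vector $u$. If $p>0$, minimality gives $\langle u-v,v\rangle=0$, and hence $\|u-v\|^2=1-\delta_s^2$. The point $v-\frac p{1-p}(u-v)$ is a convex combination of the other $s-1$ vectors. Therefore, also when $p=0$,

$$1-\delta_{s-1}^2\ge(1-\delta_s^2)\Big(1-\frac{p^2}{(1-p)^2}\Big)\ge(1-\delta_s^2)\,\frac{a_{s-1}}{a_s}. \tag{9}$$

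Since $\delta_{d+1}=0$, iterating (9) proves (8).

If equality holds in (8), it holds in (9) for $s=d+1$. This forces $p=1/(d+1)$, so $\sum_tu_t=0$. The average of $\langle u_s,u_t\rangle$ over $s\ne t$ is then $-1/d$. Consequently, the squared norms of the centroids $\bar u_T$ with $|T|=j$ have average $(d+1-j)/(jd)=\delta_j^2$.

Each such centroid has norm at least $\delta_j$. It therefore has norm exactly $\delta_j$ and is the point of its hull nearest to $0$. This gives $\langle u_s,\bar u_T\rangle=\delta_j^2$ for all $s\in T$. Exchanging one member of $T\setminus\{s\}$ for an index outside $T$ shows that $\langle u_s,u_t\rangle$ is the same for all $t\ne s$. Since the vectors sum to zero, this value is $-1/d$. ■

*Proof of Theorem 4:* Helly's theorem gives $\Gamma_{d+1}=1$, so let $2\le j\le d$. For a $j$-wise intersecting family with no common point, Lemma 6 gives $\kappa\le\delta_j$. Then (8) gives $\Lambda\le\gamma_j$, so $\Gamma_j\le\gamma_j$.

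For the reverse inequality, let $x_1,\dots,x_{d+1}$ be the vertices of a regular simplex with edge length $\sqrt2$. Any $s$ vertices have squared circumradius $a_s$. The balls $L(x_t,a_j)$ are thus $j$-wise intersecting, while the balls $L(x_t,\Gamma a_j)$ meet only if $\Gamma\ge\gamma_j$. Hence $\Gamma_j=\gamma_j$ and $h=d+1$. Inequality (1) now follows from Theorem 2.

If (6) holds, sharpness also follows from Theorem 2. Suppose that (6) fails. On the compact set of lists $(u_1,\dots,u_{d+1})$ of unit vectors with $0$ in their convex hull, consider the continuous function

$$g\triangleq\min\big\{\delta_j,\ \operatorname{dist}(0,\operatorname{conv}\{u_1,\dots,u_{j+1}\})\big\}.$$

If (8) is strict, then $g^2<1-1/\gamma_j$. If (8) is an equality, the centroid of $u_1,\dots,u_{j+1}$ has squared norm $(d-j)/((j+1)d)$, and the same strict inequality follows. Thus $g_{\max}^2<1-1/\gamma_j$.

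Apply Lemma 6 to a $k$-consistent family with no common point. Any $j$ of the listed balls meet. Since (6) fails, some $j+1$ of their labels cover at most $k$ sensors, so those balls meet as well. After reordering, $\kappa\le g\le g_{\max}$. Hence $1/(1-g_{\max}^2)$ is $k$-admissible and smaller than $\gamma_j$. Lemma 4 completes the proof. ■

For $k=2l$, the criterion has a transition at the attack fraction $(3-\sqrt5)/2\approx0.382$. Below it, the constant in (1) can be sharp with far fewer than $(d+1)l$ sensors.

**Corollary 2:** Let $d\ge2$ and $2l<m$. Put $\alpha\triangleq l/m$ and $\eta\triangleq1-3\alpha+\alpha^2$.

1. If $\alpha<(3-\sqrt5)/2$ and $l\ge6\eta^{-2}\ln(d+1)$, the right constant in (1) is best possible.
2. If $\alpha>(3-\sqrt5)/2$ and $d+1\ge6/|\eta|$, it can be lowered.

*Proof:* By Theorem 4, we must decide whether there are $d+1$ $l$-sets, any three of which cover more than $2l$ sensors.

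In the first case $\eta>0$. Choose the sets independently and uniformly. Given the earlier sets of a triple, the number of new sensors covered by the next set is hypergeometric. By Hoeffding's inequality [18], it falls short of its mean by $\eta l/2$ or more with probability at most $e^{-\eta^2l/2}$. If neither the second nor the third set does so, the union has more than

$$l+(1-\alpha)(2-\alpha)l-\eta l=2l$$

elements. The probability that some triple fails is at most $2\binom{d+1}3(d+1)^{-3}<1$.

In the second case $\eta<0$. Suppose that such sets exist, and let $p_i$ be the fraction of them that contain sensor $i$. Draw three of the sets with replacement. By concavity, the expected size of their union is

$$\sum_i\big[1-(1-p_i)^3\big]\le m\big[1-(1-\alpha)^3\big]=(2+\eta)l.$$

The three draws are distinct with probability at least $1-3/(d+1)$, so this expectation exceeds $2l(1-3/(d+1))$. Hence $|\eta|<6/(d+1)$, a contradiction. ■

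**Remark 3:** For $l=3$ and $k=6$, condition (6) asks for $d+1$ triples, no three of which lie within six points. This is the extremal problem of Ruzsa and Szemerédi [19]. Deciding sharpness for all parameters therefore includes that problem.

**Remark 4:** For $\Gamma>1$, a point of $F_\Gamma(z)$ can be found by a finite convex program. For a probability vector $p$ on $\{\mathcal K:\mathcal K\supseteq\mathcal I\}$, put $\bar\varphi=\sum p_{\mathcal K}\varphi_{\mathcal K}(z)$ and $\sigma^2=\sum p_{\mathcal K}\|\varphi_{\mathcal K}(z)\|^2-\|\bar\varphi\|^2$. Then

$$\min_x\Big[\Gamma\sum p_{\mathcal K}\|x-\varphi_{\mathcal K}(z)\|^2-\|x-u\|^2\Big]=\Gamma\sigma^2-\frac{\Gamma}{\Gamma-1}\|u-\bar\varphi\|^2 .$$

By the minimax theorem, (4) holds for $\mathcal I$ exactly when some $p$ satisfies $\|u-\bar\varphi\|^2\le(\Gamma-1)\sigma^2$. This is a convex quadratic constraint on $(u,p)$.

By (1), fusing optimal local estimators with $k=2l$ gives cost at most $\gamma_2^2R$. One factor of $\gamma_2$ can be saved by estimating each direction separately.

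**Theorem 5:** Let $2l\le m$. For families of scalar local estimators $\psi_{\mathcal K,\theta}$, indexed by $|\mathcal K|=2l$ and unit vectors $\theta$, define

$$W(\psi)\triangleq\mathbb E\Big[\max_{\mathcal K}\sup_\theta\big(\langle\theta,x\rangle-\psi_{\mathcal K,\theta}(y)\big)^2\Big].$$

Then $\inf_\psi W(\psi)\le R$, and every $\psi$ can be fused into an estimator $f$ with $\mathcal C(f)\le\frac{2d}{d+1}W(\psi)$.

*Proof:* Given $f$, apply Lemma 2 in dimension one to each $\langle\theta,f\rangle$. This gives local estimators with

$$(\langle\theta,x\rangle-\psi_{\mathcal K,\theta}(y))^2\le\sup_{z\sim y}\|x-f(z)\|^2$$

for all $x$, $y$, $\mathcal K$ and $\theta$. The first claim follows.

For the second claim, fix $z$ and put $\rho_{\mathcal I}(x)\triangleq\max_{\mathcal K\supseteq\mathcal I}\sup_\theta|\langle\theta,x\rangle-\psi_{\mathcal K,\theta}(z)|$. Choosing $\mathcal K\supseteq\mathcal I\cup\mathcal I'$ and $\theta$ parallel to $x-x'$ gives $\|x-x'\|\le\rho_{\mathcal I}(x)+\rho_{\mathcal I'}(x')$. The balls $L(x,\rho_{\mathcal I}(x)^2)$ therefore intersect pairwise. By Lemma 1 and Theorem 4, the balls $L(x,\gamma_2\rho_{\mathcal I}(x)^2)$ have a common point, which we take as $f(z)$. The bound follows as in Lemma 4. ■

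## VI. Example: The Case $m=2l+1$

When $m=2l+1$ and $k=2l$, each local estimator is a function $\tau_i(y_i)$ of a single measurement. For a scalar state, the fusion rule is the median [1, Theorem 6]. For a vector state, we obtain a constant below $3/2$ in every dimension.

**Theorem 6:** Let $m=2l+1$, $c(e)=\|e\|^2$ and $\Gamma=(3l+1)/(2l+1)$. For any maps $\tau_i:\mathbb R\to\mathbb R^d$, the set $F_\Gamma(z)$ is nonempty for all $z$, and every selection $f$ satisfies

$$\mathcal C(f)\le\frac{3l+1}{2l+1}\ \mathbb E\Big[\max_i\|x-\tau_i(y_i)\|^2\Big].$$

If $d\ge2$, no constant below $4/3$ is valid for all $\mu$ and $\tau_i$, whatever estimator $f$ is used.

*Proof:* By Lemma 4, the upper bound follows once $\Gamma$ is shown to be $2l$-admissible. Apply Lemma 6 to a $2l$-consistent family with no common point, and write $\sum_tp_tu_t=0$ with a probability vector $p$. Each label omits $l+1$ sensors. Hence there is a sensor $i$ for which $A\triangleq\{t:i\notin\mathcal I_t\}$ has weight $P\ge(l+1)/(2l+1)$.

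The labels in $A$ cover at most $2l$ sensors. By (7), the vector $b\triangleq\sum_{t\in A}p_tu_t$ satisfies $\|b\|\ge\kappa P$. Applying (7) to pairs gives $\langle u_s,u_t\rangle\ge2\kappa^2-1$. Therefore

$$-\kappa^2P^2\ge-\|b\|^2=\sum_{s\in A,\ t\notin A}p_sp_t\langle u_s,u_t\rangle\ge(2\kappa^2-1)P(1-P).$$

This gives $\kappa^2\le(1-P)/(2-P)$, and so $\Lambda\le2-P\le\Gamma$.

For the lower bound, take an equilateral triangle with circumradius $1$, uniform weights and $r_t=3/4$. This is a $(2,\Gamma')$-witness for every $\Gamma'<4/3$. Apply Lemma 5 with three $l$-sets that cover $\mathcal S$. ■

For comparison, Minsker's bound for the geometric median [20, Lemma 2.1] gives the factor $(l+1)^2/(2l+1)$. It agrees with ours at $l=1$, but grows linearly in $l$.

To illustrate (1), let $d=2$, $m=3$ and $l=1$, and let $x$ be uniform on the vertices $x_1,x_2,x_3$ of this triangle. The constructions in Lemmas 5 and 3, together with (1), give the following values.

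| Measurement when $x=x_t$ | $R$ | $D_2$ |
|---|---|---|
| $y=t\,\mathbf 1_{\{t\}}$ | $1$ | $3/4$ |
| $y=(t,t,0)$ | $3/4$ | $1$ |

Thus the scalar identity already fails in both directions with three sensors and a planar state.

## VII. Conclusion and Future Work

We compared secure estimation of a vector state with estimation from subsets of the sensors. For convex costs satisfying Assumption 1, the Helly number determines when the measurements are useless for all distributions and which comparisons hold without loss. The remaining comparisons hold with constants that are optimal when $m\ge hl$, and we evaluated these constants for the squared error.

Two questions remain open. One is the exact constant when (6) fails. For the squared error with $m=2l+1$, $l\ge2$ and $d\ge3$, we have shown that it lies between $4/3$ and $(3l+1)/(2l+1)$. The other is whether comparable guarantees can be achieved efficiently when $l$ is large.
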